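# SPARSE REVISION BUYS JOINT TRAINING: EVERY REFIT OF A SOFTMAX HEAD FOR THE PRICE OF ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The reference point for class-incremental learning is the joint refit, which retrains the cross-entropy head on all classes whenever the class set changes. With $n$ classes, each refit rewrites $n$ rows and takes time quadratic in $n$. We remove a factor of nearly $n$ from both costs, assuming only that the features are bounded. Under arbitrary class insertions and deletions, our algorithm keeps every row within $\varepsilon$ of the ridge-regularized joint refit. Each update rewrites polylogarithmically many rows and takes the time of polylogarithmically many forward passes over one class, up to factors polynomial in $1/\varepsilon$ and the inverse ridge weight $1/\lambda$. Up to the same factors, learning $n$ classes one at a time costs one gradient of the final objective. Two lower bounds match. Any online linear learner that reproduces the refit's confident correct predictions can be forced to rewrite $\tilde\Omega(1/\lambda)$ rows per class, which is our amortized rate under insertions. Under the Orthogonal Vectors hypothesis, the last refit alone needs time $n^{2-o(1)}$.

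## 1 INTRODUCTION

A continual learner with a frozen encoder must fit each new class into a head that already serves the old ones. Anonymous (2026) prices this step for Gaussian classes. Fitting each batch separately and freezing its rows has no finite competitive ratio. Replay that covers every old class restores a constant ratio, provided the price of a write does not grow with the store.

Both conclusions are conditional. Under that paper's own compute model, a covering write costs time quadratic in the store, and its attempt to cover selectively yielded no reliable rule (its Appendices I.13 and I.15). Its impossibility result depends on how the batch fit is centred, and a correction that revisits no old class removes the mismatch (Khademi Nori & Wang, 2026). The underlying question is therefore open: how much revision, and how much computation, does it take to keep up with joint training on arbitrary data?

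We show that *sparse revision buys joint training*. Changing $h$ classes moves the joint refit by order $\sqrt h$, so only about $h$ of its rows move appreciably. A head that refreshes a few rows per update can then follow every row of the refit. That head also tells us which rival classes matter for each stored example. Sampling rivals from it measures the change in the gradient over $h$ updates with about $h$ samples per example, and this suffices to compute the next refit.

**The model.** Class $i$ is a set $X_i$ of at most $m$ stored feature vectors in the unit ball of $\mathbb R^d$. Its examples have weights $\mu_x\ge0$ summing to at most one; uniform weights give the class-balanced loss. A *state* $(S,W)$ is a set $S$ of classes and a head $W$ with rows $w_j$, $j\in S$. It predicts
$$p_j(x;S,W)=\frac{e^{\langle w_j,x\rangle}}{Z(x;S,W)},\qquad Z(x;S,W)=\sum_{l\in S}e^{\langle w_l,x\rangle}.$$
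Rows and probabilities outside $S$ are zero, and a bias is a constant feature. For $0<\lambda\le1$, put
$$\mathcal L_i(S,W)=-\sum_{x\in X_i}\mu_x\log p_i(x;S,W),\qquad F_S(W)=\sum_{i\in S}\mathcal L_i(S,W)+\frac\lambda2\|W\|^2 .$$
Matrix norms are Frobenius norms. The *joint refit* $W^S$ minimizes $F_S$, with value $F_S^*$.

Starting from $S_0=\emptyset$, each of $T$ updates inserts or deletes one class, and a reinserted class counts as new. At most $n$ classes are present at once, and $n,T\ge2$ are known. Real arithmetic, exponentiation and uniform sampling take unit time.

**Contributions.** (1) *Every refit for the price of one* (Section 3): a fully dynamic algorithm with worst-case bounds on rewrites and time. (2) *A distribution-free ledger* (Section 4): an exact identity for the cost of changing the class set, and the square-root law it implies. (3) *Gradients without normalizers* (Sections 5 and 6): an estimator that avoids evaluating the full softmax on unchanged classes. (4) *Matching lower bounds* (Section 7): revision is necessary for every online linear learner, and our running time has the optimal exponent in $n$ under a standard hypothesis.

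## 2 RELATED WORK

**Matching joint training.** Prabhu et al. (2023) argue that computation, more than storage, limits continual learning, and we adopt that view. Squared-loss heads match joint training through sufficient statistics (Zhuang et al., 2022), and Jiang et al. (2023) study the dynamic complexity of least squares. Cross-entropy has no such statistics.

Warm-started descent (Neel et al., 2021) spends at least one full gradient per update, which here costs $\Theta(n^2md)$. Mavrothalassitis et al. (2024) minimize all $n$ prefixes of a well-conditioned finite sum to objective accuracy $\eta$ with $\tilde O(n\eta^{-1/3}+\eta^{-1/2})$ component gradients. Our averaged objective is only $\lambda/n$-strongly convex, and certifying every row through it requires $\eta=O(1/n)$, so that route loses powers of $n$. We know of no earlier method that tracks the softmax refit with update time near-linear in $n$, or with polylogarithmically many rewrites.

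**Tools we borrow.** Estimating gradient differences is the idea of SVRG (Johnson & Zhang, 2013). Arranging differences on a binary tree appears in Asi et al. (2021) and Woodruff & Zhou (2021). Refreshing coordinates on dyadic scales is used in interior-point methods (Dong et al., 2021) and is a form of Rademacher–Menshov chaining. Sampled softmax goes back to Bengio & Senécal (2008), and Carmon et al. (2024) sample a softmax through maintained approximate logits. Spreading rebuilds over later updates follows Overmars & van Leeuwen (1981). The new ingredients are the stability estimates of Section 4, which make these tools cheap at every scale, and the estimator of Section 5.

**Fine-grained hardness.** Backurs et al. (2017) prove quadratic lower bounds for kernel methods at very high accuracy. Alman & Song (2023) do so for attention, by letting one large logit dominate a softmax. We use the same effect, but need it at the minimizer and at constant accuracy.

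## 3 THE TRACKING WRITE

**Definition 1 (Tracking).** Heads $V_t$ *$\varepsilon$-track* the joint refit if $\|v_{t,j}-w^{S_t}_j\|\le\varepsilon$ for every $t$ and every $j\in S_t$. Any change to an existing row of $V$ is a *rewrite*.

On every input in the unit ball, stored or unseen, a tracking head gives every class a probability within a factor $e^{2\varepsilon}$ of the refit's. Its cross-entropy is thus within $2\varepsilon$ of the refit's on each class and under any query distribution.

Throughout, $\Lambda=3+1/\lambda+\log n$. The notation $\tilde O$ hides factors polylogarithmic in $n,T,1/\lambda,1/\varepsilon$ and $1/\beta$.

**Theorem 1 (Tracking the joint refit).** *Let $\varepsilon,\beta\in(0,1)$. There is a randomized algorithm that satisfies the following with probability at least $1-\beta$ on any update sequence, even an adaptively chosen one.*

***(a)*** *Its heads $\varepsilon$-track the joint refit.*

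***(b)*** *Every update rewrites $O\big(\Lambda\log^3T/(\lambda\varepsilon^2)\big)$ rows. If the sequence consists of $n$ insertions, the total number of rewrites is $O\big(n\log^4n/(\lambda\varepsilon^2)\big)$.*

***(c)*** *Every update takes time $\tilde O(nmd\,\lambda^{-6}\varepsilon^{-2})$.*

*In words:* scoring one class's examples against the head takes time $nmd$. Up to the stated factors, the same time brings every class up to date. All $n$ insertions together cost $n^2md$ times those factors, and $n^2md$ is the cost of one gradient of the final objective.

**Remark 1 (The scale of the ridge).** The ridge is weighed against the loss of one class, so polylogarithmic $1/\lambda$ already allows confident classification. Suppose rows of norm at most one separate the data with margin $\gamma$. Scaling them by $2\log n/\gamma$ gives $F_S^*\le1+2\lambda n\log^2n/\gamma^2$. Taking $\lambda=\eta\gamma^2/\log^2n$ then makes the mean loss over $n$ classes at most $2\eta+1/n$. Theorem 1 itself assumes no margin.

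## 4 THE REFIT LEDGER

Write $X_S$ for the examples of the classes in $S$, and define
$$M_j=\sum_{x\in X_j}\mu_xx,\qquad Q_j(S,W)=\sum_{x\in X_S}\mu_x\,p_j(x;S,W)\,x,\qquad D_j(S,W)=\sum_{x\in X_S}\mu_x\,p_j(x;S,W).$$
For $j\in S$,
$$\nabla_jF_S(W)=\lambda w_j-M_j+Q_j(S,W).\tag{1}$$
Only $Q$ is expensive to compute. We call $D_j$ the *load* of row $j$. The results of this section are proved in Appendix A.

**Lemma 2 (Ledger).** *For $R\subseteq S$ and every head $W$ on $S$,*
$$F_S(W)-F_R^*=\frac\lambda2\|W-W^R\|^2+\sum_{x\in X_R}\mu_x\,\mathrm{KL}\big(p(x;R,W^R)\,\big\|\,p(x;S,W)\big)+\sum_{i\in S\setminus R}\mathcal L_i(S,W).\tag{2}$$

This is a regularized form of the Pythagorean identity for exponential families (Csiszár, 1975), with a changing label set. The rise in the objective splits exactly into the movement of the weights, the change in old predictions, and the loss on new classes.

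**Lemma 3 (No row is overloaded).** *The rows $w_j$ of the joint refit sum to zero and satisfy*
$$D_j+\lambda\|w_j\|^2\le1+\langle w_j,M_j\rangle.\tag{3}$$
*Hence $D_j\le1+1/(4\lambda)$ and $\|w_j\|\le1+1/\lambda$.*

Call a state *warm* if $F_S(W)\le F_S^*+\Lambda$.

**Lemma 4 (One update).** *Inserting a class raises $F^*$ by an amount in $[0,\Lambda]$. Suppose $F_S(U)\le F_S^*+\lambda/32$. Then appending a zero row after an insertion, or dropping the row after a deletion, gives a warm state.*

**Proposition 5 (Square-root law).** *Let $(S,W)$ and $(S',W')$ be warm, with predictions $p$ and $p'$. Put $R=S\cap S'$ and $h=|S\triangle S'|+2$.*

***(a)*** *$D_j(S,W)\le3\Lambda$ and $\|\nabla_jF_S(W)\|\le5\Lambda$ for all $j\in S$.*

***(b)*** *$\|W-W'\|^2\le4\Lambda h/\lambda$.*

***(c)*** *$\sum_{x\in X_R}\mu_x\chi_x\le4\Lambda h$, where $\chi_x=\sum_{j\in S\cup S'}\dfrac{(p_j(x)-p'_j(x))^2}{p_j(x)+p'_j(x)}$.*

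*In words:* over $h$ updates, both the weights and the old predictions move by order $\sqrt h$, however the classes are chosen. Summing one-step bounds would give order $h$, which allows $h^2$ rows to move.

## 5 SAMPLING THE CHANGE IN THE GRADIENT

The *index* of a head $V$ on $S$ holds one balanced binary tree with $n$ leaves for each $x\in X_S$. The leaf of class $j$ stores $e^{\langle v_j,x\rangle}$, unused leaves store zero, and internal nodes store sums.

Drawing a class in proportion to its leaf takes time $O(\log n)$. Changing one row of $V$ takes $O(nm(d+\log n))$, and building a new class's trees takes $O(nmd)$. All changes copy the affected paths, so earlier versions remain readable (Driscoll et al., 1989).

**Lemma 6 (Difference estimator).** *Let $(S,W)$, $(S',W')$ and $h$ be as in Proposition 5. Suppose we have the index of a head $V$ on $S$ with $\|v_j-w_j\|\le1$ for all $j$. For $\alpha,\beta'\in(0,1)$, we can estimate $Q(S',W')-Q(S,W)$ to error $\alpha$, with probability at least $1-\beta'$, in time*
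$$O\big(h\cdot nm(d+\log n)\,\Lambda^2\alpha^{-2}\log^2(2/\beta')\big).$$

*Proof idea (Appendix B).* By Proposition 5(b), few rows differ much between the two states, and we evaluate those directly. For the other rows, $V$ is a proposal distribution with bounded importance weights under both states. Using the same samples in both states makes the squared error on $x$ proportional to $\chi_x$, which part (c) controls. Estimating the normalizers introduces bias, and the load bound in part (a) keeps that bias from accumulating on any one row.

## 6 THE CALENDAR AND THE ALGORITHM

A *block* is an interval $(a,b]\subseteq(0,T]$ whose length $\ell$ is a power of two dividing $a$. It is *in service* during rounds $b,\dots,b+\ell-1$, and *finished by* $t$ if $b+\ell-1\le t$. At most one block of each length is in service in any round. Put $B=3(1+\lfloor\log_2T\rfloor)$.

**Lemma 7 (Calendar).** *Every interval $(s,t]\subseteq(0,T]$ is a disjoint union of at most $B$ blocks finished by $t$.*

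The algorithm keeps a working head $U_t$, the deployed head $V_t$, and the index of $V_t$. For each finished block $(a,b]$, it also stores an estimate of $Q(S_b,U_b)-Q(S_a,U_a)$. Its parameters are
$$\zeta=\frac{\lambda\varepsilon}6,\qquad \alpha=\frac\zeta{B+1},\qquad J=\Big\lceil\frac{12\Lambda}\lambda\log\frac{64\Lambda}{\lambda\varepsilon^2}\Big\rceil,\qquad\beta'=\frac\beta{T(J+2)}.$$
Round $t$ has three steps.

1. **Refit.** Sum the stored estimates over the partition of $(0,t-1]$ from Lemma 7, obtaining $\hat Q$. Start from $U_{t-1}$, with a zero row appended or the deleted row dropped. Take $J$ gradient steps of size $1/(12\Lambda)$ on the rows in $S_t$, and call the last iterate $U_t$. At an iterate $W$, replace $Q(S_t,W)$ in (1) by $\hat Q$ plus a fresh estimate of $Q(S_t,W)-Q(S_{t-1},U_{t-1})$. Lemma 6 supplies this estimate from the index of $V_{t-1}$.

2. **Write.** Each block $(a,t]$ ending now lists the rows $j\in S_a\cap S_t$ with $\|u_{t,j}-u_{a,j}\|>\varepsilon/(2B)$. Each block in service, of length $\ell$, releases the next $1/\ell$ fraction of its original list, rounded up. Set $v_j=u_{t,j}$ for the released rows still present and for a newly inserted class. Drop a deleted class's row, and update the index.

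3. **Account.** Each block $(a,t]$ ending now starts a call to Lemma 6 between $(S_t,U_t)$ and $(S_a,U_a)$, using the index of $V_t$. It will store the negative of the output. Each block in service, of length $\ell$, runs its call for a $1/\ell$ fraction of the call's time bound.

*Proof idea for Theorem 1 (Appendix C).* A block of length $\ell$ generates rewrites and work proportional to $\ell$, and it has $\ell$ rounds to complete them. Both the gradient error and the staleness of a row are sums over at most $B$ blocks, so neither builds up over time.

## 7 THE FRONTIER

The first lower bound asks for much less than tracking. Call a head *faithful* if it ranks the true class strictly first on every stored example whose true class has probability at least $3/4$ under the joint refit. Since $\log3>1$, a $\tfrac12$-tracking head is faithful. A faithful learner may use any affine rows, any training objective, and unlimited time and memory.

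**Theorem 8 (Revision is necessary).** *There is an absolute constant $c_0>0$ such that the following holds for $n\ge600$ and $\lambda\le c_0/\log^2n$. There is a distribution over sequences of at most $n$ insertions on which every online learner that stays faithful with probability at least $7/8$ makes at least*
$$c_0\,n\cdot\min\Big\{\sqrt n,\ \frac1{\lambda\log^2n}\Big\}$$
*rewrites in expectation. A learner that knows the sequence classifies every example correctly with no rewrites.*

For $n\ge\lambda^{-2}$ in this range, Theorems 1(b) and 8 determine the price of staying faithful: $1/\lambda$ rewrites per class, up to powers of $\log n$.

*Proof idea (Appendix D).* A new class contains examples of one group of old classes shifted by a vector $f$, and examples of another group shifted by $-f$. Classifying all of them forces the two groups' rows into a definite order along $f$. The sign of $f$ is random, so the rows cannot be prepared in advance.

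The second bound uses the *Orthogonal Vectors hypothesis*. It concerns the problem of deciding whether two sets of $N$ vectors in $\{0,1\}^{\lceil\log^2N\rceil}$ contain an orthogonal pair, one vector from each set. The hypothesis says that no randomized algorithm does so in time $O(N^{2-\eta})$ for a constant $\eta>0$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Theorem 9 (One refit is already quadratic).** *Assume the Orthogonal Vectors hypothesis, and fix $\eta>0$. No algorithm running in time $n^{2-\eta}\,\mathrm{poly}(d,1/\lambda)$ computes every row of the joint refit of $n$ classes to error $1/10$ with probability $2/3$. This holds even for $m=1$.*

In particular, the amortized update time cannot be $n^{1-\eta}\,\mathrm{poly}(d,1/\lambda)$. Computing all $n$ refits and computing only the last have the same exponent in $n$. Appendix E gives the proof.

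Finally, we return to the scheduling model of Anonymous (2026). Queries to unwritten classes pay rent, and each write event pays a setup $K$. The break-even rule writes all pending classes once accrued rent reaches $K$. It is $(2+w^{\max}/K)$-competitive for rent plus setup, where $w^{\max}$ is the largest rent of one round (their Proposition 18). We now also charge $c$ for every row written, whether new or old.

**Corollary 10 (Scheduling with revision priced).** *On $n$ arriving classes, run break-even with Theorem 1 as its write operator. With probability at least $1-\beta$, it $\varepsilon$-tracks the refit of the written classes and pays at most*
$$\max\big\{2+w^{\max}/K,\ O\big(\log^4n/(\lambda\varepsilon^2)\big)\big\}$$
*times the cost of any offline schedule that writes every class.*

*Proof.* The first term covers rent and setup. The offline schedule pays at least $cn$ for rows, and Theorem 1(b) gives the second term. □

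## 8 LIMITATIONS AND OUTLOOK

The results concern a linear head on frozen features, fit to stored examples, and we report no experiments. The factor $\lambda^{-6}$ is not optimized, so the gain in time is asymptotic in $n$.

The rewrite bound concerns the deployed head. The working head changes densely, and each update reads every stored example against a few rows. Both costs are included in Theorem 1(c). The index has $\Theta(n^2m)$ entries, and older versions are kept while calls use them. Deletions carry an accuracy guarantee but no privacy guarantee.

Three questions remain open: whether near-linear memory suffices for this update time, what the optimal dependence on $\varepsilon$ is, and whether a square-root law survives when the encoder is also trained.

## A THE LEDGER AND THE SQUARE-ROOT LAW

*Proof of Lemma 2.* Take $x\in X_i$ with $i\in R$, and write $\pi=p(x;R,W^R)$ and $p=p(x;S,W)$. For $j\in R$, the quantity $\log(\pi_j/p_j)$ equals $\langle w_j^R-w_j,x\rangle$ plus a term independent of $j$. Hence
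$$\log\frac{\pi_i}{p_i}-\mathrm{KL}(\pi\|p)=\langle w_i^R-w_i,x\rangle-\sum_{j\in R}\pi_j\langle w_j^R-w_j,x\rangle .$$
Multiply by $\mu_x$ and sum over $X_R$. Since the gradient (1) vanishes at $W^R$, the right side becomes
$$\sum_{j\in R}\big\langle w_j^R-w_j,\ M_j-Q_j(R,W^R)\big\rangle=\lambda\langle W^R-W,W^R\rangle.$$
The first term on the left sums to the change in the loss of the classes in $R$. Adding the change in the ridge, $\frac\lambda2(\|W\|^2-\|W^R\|^2)$, completes the square. Adding the losses of the classes in $S\setminus R$ gives (2). □

*Proof of Lemma 3.* We have $\sum_jM_j=\sum_jQ_j$, so summing (1) gives $\sum_jw_j=0$. By Jensen's inequality, $Z(x)\ge|S|$ for every $x$. Since $e^u(1-u)\le1$ for all real $u$,
$$p_j(x)\big(1-\langle w_j,x\rangle\big)\le1/|S|.$$
The examples have total weight at most $|S|$, so $D_j-\langle w_j,Q_j\rangle\le1$. Substituting $Q_j=M_j-\lambda w_j$ gives (3). With $\rho=\|w_j\|$, this yields $0\le D_j\le1+\rho-\lambda\rho^2$, and both bounds follow. □

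*Proof of Lemma 4.* By (2), $F^*$ is monotone in the class set. By (2) with $R=S$, we have $\|U-W^S\|\le1/4$.

Let $S'=S\cup\{i\}$. If $S$ is empty, all the objective values involved are zero. Otherwise Lemma 3 gives $Z(x;S,U)\ge e^{-1/4}|S|$, and it bounds every logit of $U$ by $1/\lambda+5/4$. Appending a zero row raises each old example's loss by $\log(1+1/Z)\le e^{1/4}/|S|$. The new class has loss at most $\log n+1/\lambda+5/4$. Therefore
$$F_{S'}(U)\le F_S(U)+\Lambda-0.4 .$$
This makes $(S',U)$ warm. Taking $U=W^S$ shows that any insertion raises $F^*$ by at most $\Lambda-0.4$.

Now let $S'=S\setminus\{i\}$. Dropping a class and its row cannot increase the objective. The new value is therefore at most $F_S^*+\lambda/32\le F_{S'}^*+\Lambda$. □

*Proof of Proposition 5.* We use the standard inequality $\sum_j(\sqrt{\pi_j}-\sqrt{p_j})^2\le\mathrm{KL}(\pi\|p)$.

(a) Let $\pi$ be the prediction of $(S,W^S)$. Then $p_j\le2\pi_j+2(\sqrt{p_j}-\sqrt{\pi_j})^2$. Lemma 3 and (2), applied with both sets equal to $S$, give
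$$D_j(S,W)\le2+\tfrac1{2\lambda}+2\Lambda\le3\Lambda.$$
They also give $\lambda\|w_j\|\le2+\sqrt{2\Lambda}$. By (1), $\|\nabla_jF_S(W)\|\le3+\sqrt{2\Lambda}+3\Lambda\le5\Lambda$.

(b) By Lemma 4 and warmness,
$$\big(F_S(W)-F_R^*\big)+\big(F_{S'}(W')-F_R^*\big)\le\Lambda h.\tag{4}$$
Apply (2) to both terms, and use $\|W-W'\|^2\le2\|W-W^R\|^2+2\|W'-W^R\|^2$.

(c) Now let $\pi$ be the prediction of $(R,W^R)$. Since $(\sqrt{p_j}+\sqrt{p_j'})^2\le2(p_j+p_j')$,
$$\chi_x\le2\sum_j\Big(\sqrt{p_j}-\sqrt{p'_j}\Big)^2\le4\,\mathrm{KL}(\pi\|p)+4\,\mathrm{KL}(\pi\|p').$$
Sum over $X_R$ with weights $\mu_x$, and apply (2) and (4). □

## B THE DIFFERENCE ESTIMATOR

*Proof of Lemma 6.* The classes in $S\triangle S'$ have at most $hm$ examples. We compute their contribution exactly, in time $O(hmnd)$. Put $\delta=p'-p$. It remains to estimate the matrix with rows $\sum_{x\in X_R}\mu_x\delta_j(x)\,x$.

**Light and heavy rows.** Call $j$ *light* if $j\in R$ and $\|w_j-w_j'\|\le1$, and let $I$ be the set of light rows. The other rows of $S\cup S'$ are *heavy*. By Proposition 5(b), at most $h+4\Lambda h/\lambda\le5\Lambda^2h$ rows are heavy. If $I$ is empty, exact computation meets the time bound, so assume it is not.

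Fix $x\in X_R$, and let $q_j\propto e^{\langle v_j,x\rangle}$ be a distribution on $I$. We sample from it after zeroing the heavy leaves in a private version of the tree of $x$. For light $j$, both $w_j$ and $w_j'$ lie within $2$ of $v_j$. With $C=e^4$, this gives
$$C^{-1}p(I)\,q_j\le p_j\le C\,p(I)\,q_j\qquad(j\in I),\tag{5}$$
and the same holds for $p'$.

**Sampling weights.** Draw $k$ independent samples from $q$. For light $j$, let $\nu_j$ be the number of samples equal to $j$, divided by $kq_j$. For heavy $j$, let $\nu_j=1$. Then $\mathbb E\nu_j=1$ for all $j$, and $\sum_{j\in I}\nu_jq_j=1$ always.

Define $\|u\|_x^2=\sum_ju_j^2/(p_j+p_j')$. Thus $\|\delta\|_x^2=\chi_x$ and $\|p\|_x,\|p'\|_x\le1$. By (5), $1/q_j\le2C/(p_j+p_j')$ on $I$. For any fixed vector $u$, therefore,
$$\max\Big\{\mathbb E\Big(\sum_j(\nu_j-1)u_j\Big)^2,\ \mathbb E\sum_j(\nu_j-1)^2u_j^2\Big\}\le\frac1k\sum_{j\in I}\frac{u_j^2}{q_j}\le\frac{2C}k\|u\|_x^2.\tag{6}$$

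**The estimator.** Put
$$A=\sum_j\nu_jp_j,\qquad A'=\sum_j\nu_jp_j',\qquad r=\frac{p'}{A'}-\frac pA.$$
By (5), $A,A'\ge1/C$ always. The true normalizers cancel from $r$, because for $j\in S$,
$$\frac{p_j}{A}=\frac{e^{\langle w_j,x\rangle}}{\sum_{l\in S}\nu_le^{\langle w_l,x\rangle}},$$
and likewise for $p'_j/A'$.

Draw an independent copy $\tilde\nu$ of $\nu$, using independent samples for different examples. The estimator has rows
$$\sum_{x\in X_R}\mu_x\,\tilde\nu_j(x)\,r_j(x)\,x.$$
Only heavy and sampled rows enter it, so each example takes time $O((k+\Lambda^2h)(d+\log n))$.

**Error from the normalizers.** We have
$$r-\delta=\frac{1-A'}{A'}\,\delta+\frac{A-A'}{AA'}\,p,$$
where $A'-1=\sum_j(\nu_j-1)p_j'$ and $A'-A=\sum_j(\nu_j-1)\delta_j$. By (6),
$$\mathbb E\|r-\delta\|_x^2\le8C^5\chi_x/k,\qquad\text{and hence}\qquad\mathbb E\|r\|_x^2\le18C^5\chi_x.\tag{7}$$
Let $E_1$ have rows $\sum_x\mu_x(r_j-\delta_j)x$. By Cauchy–Schwarz and Proposition 5(a),
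$$\|E_1\|^2\le\sum_j\Big(\sum_x\mu_x(p_j+p_j')\Big)\Big(\sum_x\mu_x\frac{(r_j-\delta_j)^2}{p_j+p_j'}\Big)\le6\Lambda\sum_x\mu_x\|r-\delta\|_x^2.$$
Now (7) and Proposition 5(c) give $\mathbb E\|E_1\|^2=O(\Lambda^2h/k)$.

**Error from the second sample.** Let $E_2$ have rows $\sum_x\mu_x(\tilde\nu_j-1)r_jx$. Given all the $\nu$, the examples contribute independent matrices of mean zero. Using (6), (7) and $\mu_x^2\le\mu_x$,
$$\mathbb E\|E_2\|^2\le\frac{2C}k\sum_x\mu_x\,\mathbb E\|r\|_x^2=O(\Lambda h/k).$$

**Amplification.** The total error is $E_1+E_2$. By Markov's inequality, some $k=O(\Lambda^2h/\alpha^2)$ makes its norm at most $\alpha/3$ with probability at least $3/4$.

Compute $O(\log(2/\beta'))$ independent estimates. With probability at least $1-\beta'$, more than half are within $\alpha/3$ of the truth. Return an estimate that lies within $2\alpha/3$ of more than half of the estimates. On this event such an estimate exists, and any such estimate is within $\alpha$ of the truth. The pairwise comparisons take time $O(nd\log^2(2/\beta'))$. □

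## C THE TRACKING THEOREM

*Proof of Lemma 7.* Among the blocks contained in $(s,t]$ and finished by $t$, take the maximal ones. Unit blocks qualify, and any two blocks are nested or disjoint, so the maximal ones partition $(s,t]$.

Let $(a,b]$ be maximal, of length $\ell$. Its dyadic parent either begins before $s$ or is not finished by $t$. The first case occurs for at most one block of length $\ell$. In the second case,
$$t+1-3\ell<b\le t+1-\ell,$$
and at most two multiples of $\ell$ satisfy this. So there are at most three blocks of each length. □

**Lemma 11 (Inexact descent).** *Let $(S,W)$ be warm, and write $\mathrm{gap}(W)=F_S(W)-F_S^*$. Suppose $\|G-\nabla F_S(W)\|\le\zeta\le\lambda$. Then $W^+=W-G/(12\Lambda)$ satisfies*
$$\mathrm{gap}(W^+)\le\Big(1-\frac\lambda{12\Lambda}\Big)\mathrm{gap}(W)+\frac{\zeta^2}{24\Lambda}.$$
*In particular, $(S,W^+)$ is warm.*

*Proof.* By Proposition 5(a), each row moves by at most $(5\Lambda+1)/(12\Lambda)\le1/2$. Along the step, each probability grows by a factor of at most $e$, so all loads stay below $3e\Lambda$. The Hessian's quadratic form in a direction $Y$ is
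$$\sum_x\mu_x\operatorname{Var}_{j\sim p(x)}\langle y_j,x\rangle+\lambda\|Y\|^2\le\big(\max_jD_j+\lambda\big)\|Y\|^2\le12\Lambda\|Y\|^2.$$
Taylor's theorem gives
$$F_S(W^+)\le F_S(W)-\frac{\|\nabla F_S(W)\|^2}{24\Lambda}+\frac{\zeta^2}{24\Lambda}.$$
Strong convexity gives $\|\nabla F_S(W)\|^2\ge2\lambda\,\mathrm{gap}(W)$, which proves the claim. □

*Proof of Theorem 1.* There are at most $2T$ blocks, so the algorithm makes at most $T(J+2)$ calls to Lemma 6. Each call's inputs are fixed before its random choices are made. With probability at least $1-\beta$, therefore, every call whose inputs meet the lemma's hypotheses has error at most $\alpha$. We work on this event.

**(a)** We prove by induction that after round $t$,
$$F_{S_t}(U_t)-F_{S_t}^*\le\lambda\varepsilon^2/32,\qquad\max_{j\in S_t}\|v_{t,j}-u_{t,j}\|\le\varepsilon/2.\tag{8}$$
This is trivial for $t=0$. Assume it for all rounds before $t$. Every block call started so far then had valid inputs. The block differences telescope, and $Q(S_0,U_0)=0$, so $\hat Q$ is within $B\alpha$ of $Q(S_{t-1},U_{t-1})$.

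The starting point of Step 1 is warm by Lemma 4. At a warm iterate the call to Lemma 6 is valid, so the gradient error is at most $(B+1)\alpha=\zeta$. By Lemma 11 the next iterate is warm too. After $J$ steps the gap is at most
$$\Lambda e^{-\lambda J/(12\Lambda)}+\frac{\zeta^2}{2\lambda}\le\frac{\lambda\varepsilon^2}{64}+\frac{\lambda\varepsilon^2}{72}.$$
This proves the first half of (8).

For the second half, let row $j\in S_t$ be last written in round $s$, so that $v_{t,j}=u_{s,j}$. Partition $(s,t]$ by Lemma 7. Each block of the partition is in service only during rounds in $(s,t]$. None of them listed $j$, since otherwise $j$ would have been written after round $s$. The working row therefore moved by at most $\varepsilon/(2B)$ across each block, and by at most $\varepsilon/2$ in total.

By (2) and (8), $\|U_t-W^{S_t}\|\le\varepsilon/4$. Part (a) follows from the triangle inequality.

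**(b)** A block $(a,b]$ of length $\ell$ lists at most $4B^2\varepsilon^{-2}\|U_b-U_a\|^2$ rows. By Proposition 5(b) with $h\le3\ell$, this is at most $48B^2\Lambda\ell/(\lambda\varepsilon^2)$. The list is spread over $\ell$ rounds, and $O(\log T)$ blocks are in service at once. This gives the bound per update.

Under insertions only, (2) and $\|U_t-W^{S_t}\|\le\varepsilon/4$ give
$$\|U_b-U_a\|^2\le\frac4\lambda\big(F^*_{S_b}-F^*_{S_a}\big)+\frac{\varepsilon^2}2.$$
Blocks of one length are disjoint, and $F_{S_n}^*\le F_{S_n}(0)\le n\log n$. The blocks of each length therefore list $O(B^2n\log n/(\lambda\varepsilon^2))$ rows in total. Summing over the $O(\log n)$ lengths gives the second bound.

**(c)** Step 1 makes $J$ calls with $h=3$. For each length $\ell$, Step 3 runs a $1/\ell$ fraction of one call with $h\le3\ell$. Together they take time
$$O\big((J+\log T)\,nm(d+\log n)\,\Lambda^2\alpha^{-2}\log^2(2/\beta')\big)=\tilde O(nmd\,\lambda^{-6}\varepsilon^{-2}).$$
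Forming $\hat Q$ and the lists takes $O(nd\log T)$. By part (b), updating the index takes $\tilde O(nmd\,\lambda^{-2}\varepsilon^{-2})$. □

## D REVISION IS NECESSARY

*Proof of Theorem 8.* Put
$$\kappa=\Big\lfloor\min\Big\{\sqrt{n/3},\ \frac1{36000\,\lambda\log^2n}\Big\}\Big\rfloor,\qquad G=\Big\lfloor\frac n{3\kappa}\Big\rfloor,\qquad n'=3G\kappa.$$
For small $c_0$ we have $1\le\kappa\le G$ and $n/2\le n'\le n$. Take a simple bipartite graph with $G$ vertices on each side whose edges form $\kappa$ disjoint perfect matchings.

**Placement.** Each vertex $g$ is a group of $\kappa$ *base* classes, and each edge $e$ is a *probe* class. There are $n'$ classes in all. Choose orthonormal vectors $u_a$, $z_g$ and $f_e$, indexed by base classes, groups and edges. Draw independent uniform signs $\sigma_e$. Put $f_{e,g}=\sigma_ef_e$ if $g$ is the left end of $e$, and $f_{e,g}=-\sigma_ef_e$ if it is the right end.

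- Base class $a\in g$ has the single example $x_a=u_a+z_g$, of weight $1$.
- Probe class $e$ has the $2\kappa$ examples $x_a+f_{e,g}$, where $g$ is an end of $e$ and $a\in g$. Each has weight $1/(2\kappa)$.

The actual features are these vectors divided by $\sqrt3$. The base classes arrive first. The probes then arrive in $\kappa$ phases, one matching per phase.

**A head that needs no rewrites.** Put $N_g=\sum_{e\ni g}f_{e,g}$. For $a\in g$ and $e=\{g,g'\}$, define
$$w_a=4u_a-2N_g,\qquad w_e=3z_g+3z_{g'}-N_g-N_{g'}.$$
On $x_a$, class $a$ scores $4$, the probes at $g$ score $3$, and all other classes score $0$. On $x_a+f_{e,g}$, the scores are:

| Class | Score |
|---|---|
| $e$ | $3$ |
| $a$, base classes in $g'$, other probes at $g$ | $2$ |
| other probes at $g'$ | $1$ |
| all remaining classes | at most $0$ |

Every example is classified with margin $1$, which proves the offline claim.

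Each row has squared norm at most $20\kappa$. Multiplying the rows by $2\sqrt3\log n$ gives loss at most $1/n$ on each actual example. For every choice of signs, the final optimum $F^*$ therefore satisfies
$$F^*\le1+120\,\lambda\kappa n'\log^2n\le n'/150.\tag{9}$$

**Tests.** For each edge $e$, fix a pairing of the base classes $a$ at its left end with those $b$ at its right end. Each pair is a *test*, consisting of the four examples
$$x_a,\qquad x_a+\sigma_ef_e,\qquad x_b,\qquad x_b-\sigma_ef_e.$$
There are $n'\kappa/3$ tests, and those of one phase involve disjoint base classes.

Suppose a head with slopes $v_j$ and arbitrary biases classifies all four examples correctly. Comparing classes $e$ and $a$ on the first two gives $\sigma_e\langle v_e-v_a,f_e\rangle>0$. Comparing $e$ and $b$ on the last two gives $\sigma_e\langle v_b-v_e,f_e\rangle>0$. Hence
$$\sigma_e\langle v_b-v_a,f_e\rangle>0.\tag{10}$$
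The learner's rows at the start of a phase are independent of that phase's signs. In expectation, at least $n'\kappa/6$ tests therefore violate (10) at the start of their phase.

**The refit is confident on most tests.** Call a test *void* if, at the end of its phase, the joint refit gives the true class probability below $3/4$ on one of its examples. Such an example has loss above $1/4$.

At the end of any phase, at most $4F^*$ base examples have such a loss. By (2), the total loss of that phase's probes is at most the rise in the optimum during the phase. These rises sum to at most $F^*$, so probe examples void at most $8\kappa F^*$ tests in total. By (9), the number of void tests is at most $12\kappa F^*\le n'\kappa/12$.

**Counting.** Consider a test that is not void and that violates (10) at the start of its phase. A faithful learner satisfies (10) at the end of the phase, so it rewrote row $a$ or row $b$ during the phase. Distinct tests force distinct rewrites.

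Unfaithful runs have probability at most $1/8$, so they account for at most $n'\kappa/24$ tests in expectation. The expected number of rewrites is at least
$$n'\kappa\Big(\frac16-\frac1{12}-\frac1{24}\Big)\ge\frac{n\kappa}{48}.\qquad\square$$

## E ONE REFIT IS ALREADY QUADRATIC

*Proof of Theorem 9.* Let $\mathcal A,\mathcal B\subseteq\{0,1\}^D$ be nonempty sets of at most $N$ vectors each, with $D=\lceil\log^2N\rceil$. Put
$$\Gamma=4+\log(20N),\qquad H=4\Gamma(D+1),\qquad\lambda=(20H^2)^{-2}.$$

**Placement.** Each $a\in\mathcal A$ is a class with one example $x_a$ of weight $1$. Each $b\in\mathcal B$ is a class with one example $y_b$ of weight $\lambda$. In $\mathbb R^{D+2}$, these are
$$x_a=4\lambda\Gamma\sqrt{D+1}\,(a,1,0),\qquad y_b=\frac12\Big(\frac{-b}{\sqrt{D+1}},\ \frac1{2\sqrt{D+1}},\ 1\Big).$$
There are $n\le2N$ classes, and $d$ and $1/\lambda$ are polylogarithmic in $N$. Moreover,
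$$\|x_a\|\le\lambda H\le1,\qquad0\le\langle y_b,y_{b'}\rangle\le1,\qquad\langle x_a,y_b\rangle=\lambda\Gamma\big(1-2\langle a,b\rangle\big).$$

**The rows of the refit.** Since $\|M_j\|\le\lambda H$, inequality (3) gives $\|w_j\|\le H+\lambda^{-1/2}\le2\lambda^{-1/2}$. Every logit on an example $x_a$ thus has absolute value at most $1/(10H)$. It follows that $|p_j(x_a)-1/n|\le1/(Hn)$.

Put $z=\sum_ax_a/(n\lambda)$. Setting (1) to zero gives
$$w_j+z=\frac{M_j}\lambda-\sum_bp_j(y_b)\,y_b+\xi_j,\qquad\|\xi_j\|\le1.$$
Write $P_j=\sum_bp_j(y_b)$ and $s_j(b)=\langle w_j+z,y_b\rangle$. The $s_j(b)$ are the logits on $y_b$ up to a common shift. For $a\in\mathcal A$ and $b'\in\mathcal B$,
$$-P_a-1\le s_a(b)-\Gamma\big(1-2\langle a,b\rangle\big)\le1,\qquad-P_{b'}-1\le s_{b'}(b)\le2.$$
Since $\sum_jP_j=|\mathcal B|$, some $b'\in\mathcal B$ has $P_{b'}\le1$. That class has $s_{b'}(b)\ge-2$ for every $b$.

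**Reading off an orthogonal pair.** Suppose $a$ is orthogonal to no $b$. Then $p_a(y_b)\le e^{3-\Gamma}$ for all $b$, so $P_a\le1/20$.

Suppose instead that $a$ is the only vector of $\mathcal A$ orthogonal to some $b$. If $P_a<1$, then $s_a(b)\ge\Gamma-2$, while every other shifted logit on $y_b$ is at most $2$. This gives
$$p_a(y_b)\ge\big(1+2Ne^{4-\Gamma}\big)^{-1}>0.9.$$
So $P_a>0.9$ in either case.

Every $x_a$ has last coordinate zero, so by (1) the last coordinate of $w_a$ is exactly $-P_a/2$. Assume that some $b$ has exactly one orthogonal partner, and that we know the rows to error $1/10$. Then the $a\in\mathcal A$ with the smallest estimated last coordinate belongs to an orthogonal pair. We can check this candidate against $\mathcal B$ in time $O(ND)$.

**Isolation.** We arrange uniqueness by subsampling, in the manner of Valiant & Vazirani (1986). Suppose some $b$ has $k\ge1$ orthogonal partners. Keep each vector of $\mathcal A$ independently with probability $2^{-i}\in(1/(4k),1/(2k)]$. Exactly one partner survives with probability at least $k2^{-i}(1-k2^{-i})\ge1/8$.

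Try each $i\le\lceil\log_2N\rceil+1$ a constant number of times, and accept only a verified pair. This decides Orthogonal Vectors with bounded error using $O(\log N)$ refits. An algorithm as in the theorem would therefore decide it in time $N^{2-\eta}\operatorname{polylog}N+N\operatorname{polylog}N$, contradicting the hypothesis. □
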